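# Reducing Generic Vector Delay Systems to Scalar Equations: Integral Separation, Boundedness and Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when a vector delay system with variable coefficients can be replaced by a scalar equation with no loss beyond constant factors. Fix finitely many bounded, possibly variable, delays. We prove that, for an open and dense set of bounded coefficient matrices in the uniform norm, one solution of the linear part exponentially dominates a complementary space of solutions. Within a given distance of any system this can be achieved with constants independent of the dimension and of the number of delays. If the largest delay is constant and positive, any prescribed number of solutions is generically separated in this way. This extends Millionshchikov's theorem on integral separation to delay equations. For these generic linear parts, the running condition number in the scalar auxiliary equation can be replaced by a constant. Moreover, every unforced nonlinear system whose nonlinearity has a small Lipschitz constant near the equilibrium has a scalar counterpart that is stable if and only if the vector system is. For nonlinearities bounded by a power of the history norm, the guaranteed radius of the ball of histories with bounded solutions is determined up to a constant factor.

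**Keywords.** Delay nonlinear systems, Variable coefficients, Model reduction, Integral separation, Stability by the first approximation, Boundedness/stability regions.

## 1. Introduction

The stability of a vector nonlinear system with delays and variable coefficients is much easier to assess when the norms of its solutions are governed by a scalar equation. Pinsky [1] constructed such an equation,
$$\dot X=p(t)X+c(t)\big(L(t,X(t),X(t-h_1(t)),\dots,X(t-h_m(t)))+|F(t)|\big).\tag{1.1}$$
Here $L$ bounds the nonlinear and delayed terms and $F$ is the input. The coefficients are $p=\frac{d}{dt}\ln|W|$ and $c=|W||W^{-1}|$, where $W$ is a fundamental matrix of the undelayed linear part. The method is developed further in [2], [3], and [2] names the growth of $c(t)$ among its limitations. This growth is typically exponential, so (1.1) may be unstable when the vector system is stable. It is then natural to ask which systems have a scalar counterpart that loses nothing essential.

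Not every system has one of this kind. In Perron's example [4], a linear system with negative Lyapunov exponents is destabilized by a quadratic term, which cannot happen to a scalar ordinary equation. For ordinary differential equations, however, such behavior is exceptional. Millionshchikov [5] proved that integrally separated systems are dense among all bounded linear systems. These systems form an open set and decouple into scalar equations, see [6].

Related genericity theorems are known for random matrices [7] and for random compact operators on a Hilbert space [8]. Gaps between singular values of randomly perturbed matrix products are estimated in [9]. In these works the evolution operator may be perturbed in every direction. A delay equation has an infinite-dimensional state but only finitely many coefficients, so such perturbations are not available. The separation theorems for delay equations that we know of use positivity [10], [11] or a monotone feedback structure [12].

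This paper proves generic separation by perturbing the coefficients alone, with the delays kept fixed. No positivity, periodicity or stationarity is assumed.

- For arbitrary bounded measurable delays, the linear systems with one exponentially dominant solution form an open and dense set, with explicit constants (Theorem 1).
- If the largest delay is constant and positive, the same holds for any number of successively dominant solutions (Theorem 2).
- For linear parts as in Theorem 1, delayed terms included, (1.1) holds with a constant in place of $c(t)$ and a suitable $p$ (Theorem 3). Unforced systems with a small Lipschitz nonlinearity admit bilateral scalar bounds (Theorem 4). The guaranteed radius for nonlinearities of order $q>1$ is given by one scalar integral, up to a constant factor (Theorem 5).

The perturbation is found by maximizing growth minus a penalty on its size. The value function of this problem is related to Barabanov's extremal norm [13]. If a second solution kept pace with the optimal one, a rank-one part of the perturbation would, for much of the time, hardly act on some combination of the two. Switching that part off would save penalty without losing growth, which contradicts optimality. The passage from separation to the nonlinear statements uses standard comparison and cone arguments, in the spirit of Pliss's reduction principle [14].

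Section 2 contains notation and preliminary statements. Section 3 treats extremal perturbations, and Section 4 proves the density theorems. Section 5 derives the scalar equations, Section 6 gives examples, and Section 7 concludes.

## 2. Notation, Governing Equations, and Preliminaries

**2.1. Notation.** We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. Time is scaled so that all delays are at most $1$. The state space is $\mathcal C=C([-1,0];\mathbb R^n)$ with the supremum norm, and $x_t(\theta)=x(t+\theta)$. The relations $\lesssim$ and $\asymp$ denote one-sided and two-sided inequalities up to positive constant factors.

A *frame* is a tuple $\Phi=(\varphi_1,\dots,\varphi_d)\in\mathcal C^d$. Its volume is
$$\operatorname{vol}\Phi=\sup\{|\det(\ell_i(\varphi_j))|:\ \ell_i\in\mathcal C^*,\ \|\ell_i\|\le1\}\le d!\prod_j\|\varphi_j\|.$$
The volume vanishes exactly for dependent frames, and a change of basis multiplies it by the modulus of the determinant. By Auerbach's lemma, every $d$-dimensional subspace has a basis of unit vectors with volume at least $1$. We call such a basis *normalized*.

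For an operator $S$ on $\mathcal C$, set $a_d(S)=\sup\operatorname{vol}(S\Phi)/\operatorname{vol}\Phi$ over independent frames, and set $a_0(S)=1$. The function $a_d$ is submultiplicative and norm continuous, $a_d(S)\le\|S\|^d$, and $a_1(S)=\|S\|$.

**2.2. Governing Equations and Definitions.** Fix $h_0\equiv0$ and Borel functions $h_1,\dots,h_m:[0,\infty)\to[0,1]$. Let $\mathcal A$ be the Banach space of bounded measurable tuples $A=(A_0,\dots,A_m)$ of real $n\times n$ matrix functions on $[0,\infty)$. We write
$$|A(t)|=\sum_i|A_i(t)|,\qquad \|A\|=\operatorname*{ess\,sup}_t|A(t)|,\qquad A(t)\varphi=\sum_iA_i(t)\varphi(-h_i(t)).$$
We study the equation
$$\dot x=A(t)x_t+f(t,x_t)+F(t),\qquad x_{t_0}=\varphi,\tag{2.1}$$
where $f$ satisfies the Carathéodory conditions and $F$ is locally integrable, together with its linear part
$$\dot x=A(t)x_t=\sum_{i=0}^mA_i(t)x(t-h_i(t)).\tag{2.2}$$
The evolution operator of (2.2) is $U(t,s)$, $t\ge s\ge0$, and that of the system $A+B$ is $U_B(t,s)$. Gronwall's inequality gives $\|U(t,s)\|\le e^{\|A\|(t-s)}$, and $U(s+1,s)$ is compact.

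**Definition 1.** The system $A$ is *$d$-separated* with constants $c\ge1$, $\gamma>0$ if there are solutions $u^1,\dots,u^d$ of (2.2) and functionals $\Psi^j_t\in\mathcal C^*$ with $\Psi^j_tU(t,s)=\Psi^j_s$ and $\Psi^i_t(u^j_t)=\delta_{ij}$ that satisfy the following conditions for $t\ge s\ge0$. Put
$$r_j(t,s)=\|u^j_t\|/\|u^j_s\|,\qquad \Pi_t=I-\sum_ju^j_t\Psi^j_t.$$

(a) $\|\Psi^j_t\|\,\|u^j_t\|\le c$ for all $j$.

(b) $r_{j+1}(t,s)\le ce^{-\gamma(t-s)}r_j(t,s)$ for $j<d$, and $\|U(t,s)\Pi_s\|\le ce^{-\gamma(t-s)}r_d(t,s)$.

(c) $r_d(t,s)\ge1/c$ if $t\le s+1$.

Every solution is then asymptotic to a multiple of some $u^j$, or is exponentially smaller than $u^d$. In particular, the first $d$ Lyapunov exponents are finite and simple.

The *slow space* $Z_s=\Pi_s\mathcal C$ has codimension $d$. As $t\to\infty$, every solution starting in it is of smaller order than every solution starting outside it. Two different subspaces of codimension $d$ cannot both have this property. Hence $Z_s$ depends only on the coefficients after time $s$.

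**2.3. Preliminaries.**

**Lemma 1.** For $\ell\in\mathcal C^*$ and $t\ge0$ there is a measurable row vector $\psi$ with $|\psi(\tau)|\le\|\ell U(t,\tau)\|$ such that every solution of $\dot z=Az_\tau+g$ on an interval $[s,t]$ satisfies
$$\ell(z_t)=\ell U(t,s)z_s+\int_s^t\psi(\tau)g(\tau)\,d\tau.$$
Consequently, if $P$ is a bounded operator on $\mathcal C$ and $k(\tau)$ is a measurable majorant of $\|PU(t,\tau)\|$, then
$$\|Pz_t\|\le\|PU(t,s)z_s\|+\int_s^tk(\tau)|g(\tau)|\,d\tau.\tag{2.3}$$

**Proof.** Let $G(\cdot,\tau)$ be the matrix solution that equals $I$ at $\tau$ and $0$ before $\tau$. Represent $\ell$ by a measure and apply it to the variation of parameters formula [15, Ch. 6]. This gives the identity, where $\psi(\tau)\xi$ is the integral of $G(t+\cdot,\tau)\xi$ against that measure. This function is the bounded pointwise limit of $U(t,\tau)\varphi_j$, where $\varphi_j(\theta)=\max(0,1+j\theta)\xi$, which gives the bound on $\psi$. The Hahn–Banach theorem yields (2.3). □

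We use the roughness theorem [16, §7.6] in the following form. If a bounded sequence of operators indexed by $\mathbb Z$ has an exponential dichotomy, then so do all uniformly close sequences, with common constants and close projections. The stable and unstable spaces consist of the vectors that have bounded forward and backward orbits, respectively.

**Lemma 2.** If $A$ is $d$-separated, then all systems $A+B$ with sufficiently small $\sup_t\int_t^{t+1}|B|$ are $d$-separated with common constants.

**Proof.** For integers $k\ge0$ put $T_k=U(k+1,k)$ and $P^j_k=u^j_k\Psi^j_k$. For $k<0$ put $P_k^j=P_0^j$, $T_k=\sum_je^{-\gamma j}P^j_0$ and $r_j(k+1,k)=e^{-\gamma j}$. The weights $\rho^j_k=e^{-\gamma/2}r_j(k+1,k)$ are bounded above and away from zero. For each $j\le d$, the sequence $T_k/\rho^j_k$ has a dichotomy with unstable projections $P^1_k+\dots+P^j_k$.

Replace $T_k$ by $U_B(k+1,k)$ for $k\ge0$. This change is uniformly small, so each dichotomy persists, with unstable projections $Q^j_k$ of rank $j$. Products of consecutive weights $\rho_k^{j+1}$ are at most a constant times the corresponding products of $\rho_k^j$. Thus the ranges of $Q^j_k$ increase with $j$ and their kernels decrease.

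With $Q_k^0=0$, the differences $Q^j_k-Q^{j-1}_k$ are therefore bounded, invariant, mutually annihilating projections of rank one. They define the new $u^j$ and $\Psi^j_k$, and the dichotomy estimates give (a)–(c) at integer times. For other times put $\Psi^j_t=\Psi^j_{\lceil t\rceil}U_B(\lceil t\rceil,t)$ and use bounded growth on unit intervals. □

**Lemma 3.** If $d\ge2$ and $A$ is $(d-1)$-separated, then
$$a_{d-1}(U(t,s))\asymp r_1\cdots r_{d-1},\qquad a_d(U(t,s))\asymp r_1\cdots r_{d-1}\|U(t,s)\Pi_s\|,$$
where $r_j=r_j(t,s)$ and the constants depend only on $c$ and $d$.

**Proof.** Expand each vector of a normalized frame as $\varphi=\sum\Psi^j_s(\varphi)u^j_s+\Pi_s\varphi$. In a determinant, terms with a repeated $u^j$ vanish. The upper bounds follow from $r_1\gtrsim\dots\gtrsim r_{d-1}\gtrsim\|U(t,s)\Pi_s\|$.

For the lower bounds use the frames $(u^1_s,\dots,u^{d-1}_s)$ and $(u^1_s,\dots,u^{d-1}_s,\Pi_s\varphi)$. Test their images with the functionals $\Psi^j_t/\|\Psi^j_t\|$ and a norming functional of $U(t,s)\Pi_s\varphi$. The resulting matrices are triangular, and (a) gives the bounds. □

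## 3. Extremal Perturbations

Fix $d\ge1$, $M\ge1$, $\varepsilon\in(0,1]$ and $A$ with $\|A\|\le M$. Let $\mathcal B=\{B\in\mathcal A:\|B\|\le\varepsilon\}$. We treat two cases together.

- If $d=1$, put $\Pi^B_t=I$, $Z^B_t=\mathcal C$, $\nu=1$ and $[B]=|B|$.
- If $d>1$, assume that all systems $A+B$, $B\in\mathcal B$, are $(d-1)$-separated with common constants. Let $\Pi^B_t$ and $Z^B_t$ be their projections and slow spaces. Let $[B]$ be the sum of the lengths of the $\nu=n(m+1)$ columns of $B$.

In both cases $|B|\le[B]\le\nu|B|$. Set
$$\beta=\frac1{6M\nu},\qquad a^B_j(t,s)=a_j(U_B(t,s)),\qquad \sigma_B(t,s)=\frac{a_d^B(t,s)}{a_{d-1}^B(t,s)}.$$
The number $\sigma_B(t,s)$ depends only on $B$ on $[s,t]$. By Lemma 3, $\sigma_B(t,s)\asymp\|\Pi^B_tU_B(t,s)\|$, with equality if $d=1$.

**Definition 2.** Let $B_*\in\mathcal B$, and let $u$ be a solution of the system $A+B_*$ with $u_t\in Z^{B_*}_t$ and $y(t):=\|u_t\|>0$. The pair $(B_*,u)$ is *extremal* with constant $D$ if $y(t)\ge y(s)/D$ for $s\le t\le s+1$, and
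$$\sigma_B(t,s)\le D\,\frac{y(t)}{y(s)}\exp\Big(\beta\int_s^t([B]-[B_*])\Big)\quad\text{for all }B\in\mathcal B,\ t\ge s\ge0.\tag{3.1}$$

**Lemma 4.** If an extremal pair exists, then $A+B$ is $d$-separated for some $B\in\mathcal B$. For $d=1$, the numbers $c$ and $1/\gamma$ are bounded by a universal polynomial in $D$, $M$ and $1/\varepsilon$.

**Proof.** *Step 1: pieces of rank one.* If $d=1$, we first modify $B_*$. At time $t$, take the first index $i$ for which $\xi=u(t-h_i(t))$ has maximal length. Replace the $i$-th block of $B_*(t)$ by $(B_*(t)u_t)\xi^T/|\xi|^2$ and the other blocks by zero. If $\xi=0$, replace all blocks by zero. This preserves $u$ and does not increase $|B_*(t)|$, so the pair remains extremal.

Call $B_*$ itself the only *piece* if $d=1$, and call its columns the pieces if $d>1$. A piece acts as $\varphi\mapsto b(t)\ell_t(\varphi)$, where $b(t)\in\mathbb R^n$ and $\|\ell_t\|\le1$. Deleting it lowers $[B_*(t)]$ by $|b(t)|$ and does not increase $|B_*(t)|$. The numbers $|b(t)|$ of the $\nu$ pieces add up to $[B_*(t)]$.

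*Step 2: the perturbation is not small on average.* Put $\eta=\varepsilon/(3M)$. Multiplication by $e^{\eta t}$ turns the solutions of $A$ into those of $A+B^\eta$, where
$$B^\eta=\big(\eta I,(e^{\eta h_1}-1)A_1,\dots,(e^{\eta h_m}-1)A_m\big).$$
Here $|B^\eta|\le3M\eta=\varepsilon$ and $\beta[B^\eta]\le\eta/2$. The substitution multiplies $a_j(U(t,s))$ by $e^{j\eta(t-s)}$, up to a factor $e^{\pm j}$. Hence $\sigma_0(t,s)\le e^{2d}e^{-\eta(t-s)}\sigma_{B^\eta}(t,s)$.

By (3.1) there is thus a constant $D_1\ge1$, equal to $e^2D$ if $d=1$, such that
$$\|\Pi^B_tU_B(t,s)\|\le D_1\frac{y(t)}{y(s)}\exp\Big(\beta\int_s^t([B]-[B_*])\Big)\quad\text{for all }B\in\mathcal B,\tag{3.2}$$
$$\|\Pi^B_tU_B(t,s)\|\le D_1\frac{y(t)}{y(s)}e^{-\eta(t-s)/2}\quad\text{if also }B=0\text{ on }[s,t].\tag{3.3}$$

Let $B$ be zero on $[s,t]$ and equal to $B_*$ elsewhere. Then $u_t\in Z^{B_*}_t=Z^B_t$. On $[s,t]$ the function $u$ solves the system $A+B$ with forcing $B_*u_\tau$. Inequalities (2.3) and (3.3) give
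$$1\le D_1e^{-\eta(t-s)/2}+D_1\int_s^t[B_*].$$
Therefore, with $T_0=(2/\eta)\ln(2D_1)$,
$$\int_s^{s+T_0}[B_*]\ge\frac1{2D_1}\quad\text{for all }s\ge0.\tag{3.4}$$

*Step 3: the new functional.* For each integer $k$ take a unit functional $\lambda_k$ with $\lambda_k(u_k)=y(k)$. By (3.2), the functionals $\lambda_k\Pi^{B_*}_kU_{B_*}(k,s)/y(k)$ have norms at most $D_1/y(s)$. Along a diagonal subsequence they converge weak-* for every integer $s$, and hence for every $s$. The limits $\Psi_s$ are invariant and satisfy
$$\Psi_s(u_s)=1,\qquad \Psi_s=\Psi_s\Pi^{B_*}_s,\qquad \|\Psi_s\|\le D_1/y(s).$$

*Step 4: the gap.* Let $z$ solve the system $A+B_*$ with $z_s\in Z^{B_*}_s\cap\ker\Psi_s$ and $\|z_s\|=y(s)$. By (3.2), $\|z_\tau\|\le D_1y(\tau)$ for $\tau\ge s$. Set
$$N=\lceil32\pi D_1^3/\beta\rceil,\quad J=\lceil(2D_1/\beta)\ln(32D_1^2)\rceil,\quad T_1=\nu NJT_0,\quad t=s+T_1.$$
By (3.4), some piece $b\ell$ has $\int_s^t|b|\ge NJ/(2D_1)$.

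Put $\zeta^\alpha=u\cos\alpha+z\sin\alpha$. For each $\tau$, the function $\alpha\mapsto\ell_\tau(\zeta^\alpha_\tau)$ has a zero in $(0,\pi]$ and has Lipschitz constant at most $2D_1y(\tau)$. Thus the $N$ sets
$$\{\tau\in[s,t]:|\ell_\tau(\zeta^\alpha_\tau)|\le2\pi D_1y(\tau)/N\},\qquad\alpha=\pi/N,2\pi/N,\dots,\pi,$$
cover $[s,t]$. One of them, $\Omega$, has $\int_\Omega|b|\ge J/(2D_1)$. Fix the corresponding $\alpha$ and write $\zeta=\zeta^\alpha$.

Obtain $B$ from $B_*$ by deleting the chosen piece on $\Omega$. Then $\zeta_t\in Z^B_t$, and $\zeta$ solves the system $A+B$ with forcing $1_\Omega b\,\ell_\tau(\zeta_\tau)$. Put $\mu(\tau)=\int_{\Omega\cap[\tau,t]}|b|$. By (2.3) and (3.2),
$$\frac{\|\zeta_t\|}{y(t)}\le2D_1e^{-\beta\mu(s)}+\frac{2\pi D_1^2}N\int_\Omega e^{-\beta\mu(\tau)}|b(\tau)|\,d\tau\le2D_1e^{-\beta J/(2D_1)}+\frac{2\pi D_1^2}{\beta N}\le\frac1{8D_1}.$$
It follows that $|\cos\alpha|=|\Psi_t(\zeta_t)|\le1/8$. Hence $|\sin\alpha|\,\|z_t\|\le y(t)/4$, and so $\|z_t\|\le y(t)/2$.

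Iterating and using (3.2) on the remaining interval, we obtain
$$\|U_{B_*}(t,s)\varphi\|\le2D_1\,2^{-(t-s)/T_1}\frac{y(t)}{y(s)}\|\varphi\|$$
for all $t\ge s$ and $\varphi\in Z^{B_*}_s\cap\ker\Psi_s$. The projection $\Pi^{B_*}_s-u_s\Psi_s$ onto this space has norm at most $2D_1$. If $d>1$, then $u$ is dominated by $u^{d-1}$ because it lies in the slow space. Thus Definition 1 holds with $u^d=u$ and $\Psi^d=\Psi$. For $d=1$ we may take $c=4D_1^2$ and $\gamma=(\ln2)/T_1$. □

To find an extremal pair, introduce the weights
$$w_B(t,s)=\exp\Big(-\beta\int_s^t[B]\Big)\Big/a^B_{d-1}(t,s).$$
By submultiplicativity and Lemma 3, $|\ln w_B(t,s)|\lesssim1+t-s$, and
$$w_B(t,\tau)w_B(\tau,s)\le w_B(t,s)\le c_0\,w_B(t,\tau)w_B(\tau,s),\qquad s\le\tau\le t,$$
with a constant $c_0$ that equals $1$ if $d=1$.

For an integer horizon $T$ and $s\le T$, define
$$V_s(\Phi)=\sup_{B\in\mathcal B}w_B(T,s)\operatorname{vol}(U_B(T,s)\Phi),\qquad v(s)=\sup_{\operatorname{vol}\Phi=1}V_s(\Phi).$$
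Concatenation of perturbations gives, for $s\le t\le T$,
$$\sup_Bw_B(t,s)V_t(U_B(t,s)\Phi)\le V_s(\Phi)\le c_0\sup_Bw_B(t,s)V_t(U_B(t,s)\Phi).\tag{3.5}$$

**Lemma 5.** Suppose that there are constants $K,k_0$ and a frame $\Phi^0$ of volume $1$ such that, for all large $T$ and $0\le s\le t\le T-k_0$:

(P1) $0<v(t)\le Kv(s)$ if $t\le s+1$;

(P2) $w_B(t,s)a_d^B(t,s)v(t)\le Kv(s)$ for all $B\in\mathcal B$;

(P3) $V_0(\Phi^0)\ge v(0)/K$.

Then an extremal pair exists. For $d=1$ its constant is $D=2K^3$.

**Proof.** Put $Y_B(t)=\operatorname{vol}(U_B(t,0)\Phi^0)/a^B_{d-1}(t,0)$. Choose $B^T$ attaining at least half of the supremum $V_0(\Phi^0)$. Splitting its weight at time $t$ and using (P3) gives the first inequality below, and (P2) gives the second:
$$\frac{v(0)}{2c_0K}\le v(t)\exp\Big(-\beta\int_0^t[B^T]\Big)Y_{B^T}(t)\le Kv(0).$$
By (P1), for fixed $t$ the number $Y_{B^T}(t)$ stays away from zero as $T\to\infty$. Also,
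$$\frac{v(s)}{v(t)}\le2c_0K^2\frac{Y_{B^T}(t)}{Y_{B^T}(s)}\exp\Big(-\beta\int_s^t[B^T]\Big).\tag{3.6}$$
By (P2), the left side is at least $K^{-1}\sigma_B(t,s)\exp(-\beta\int_s^t[B])$. By (P1), it is at least $1/K$ if $t\le s+1$.

Let $B_*\in\mathcal B$ be the weak-* limit of a subsequence of $B^T$. Then $\int_s^t[B_*]\le\liminf\int_s^t[B^T]$. The evolution operators converge strongly by Gronwall's inequality, since for each continuous $x$ the primitives of $(B^T-B_*)x_\tau$ tend to zero locally uniformly. For $d=1$, passing to the limit in (3.6) proves the lemma with $u_t=U_{B_*}(t,0)\Phi^0$.

Let $d>1$. Setting $B$ to zero on $[0,1]$ changes $a^B_{d-1}(t,0)$ by a uniformly bounded factor. After this change the evolution operators converge in norm, because $U(1,0)$ is compact. Hence, for each $t$ and all large $T$ in the subsequence, $Y_{B^T}(t)\asymp Y_{B_*}(t)$, with constants independent of $t$. Thus the two inequalities of Definition 2 hold with $Y_{B_*}$ in place of $y$.

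The span of $\Phi^0$ contains a nonzero $u_0\in Z^{B_*}_0$, since that space has codimension $d-1$. Let $u$ be the corresponding solution. Completing $u_0$ to a basis and expanding determinants along $u_t$ gives $Y_{B_*}(t)\lesssim\|u_t\|$. Conversely, $\|u_t\|\lesssim\sigma_{B_*}(t,0)\lesssim Y_{B_*}(t)$. Therefore $(B_*,u)$ is extremal. □

## 4. Density of Separated Systems

**4.1. The Leading Solution.**

**Theorem 1.** For arbitrary Borel delays with values in $[0,1]$, the $1$-separated systems form an open and dense subset of $\mathcal A$. More precisely, let $M\ge1$, $\|A\|\le M$ and $0<\varepsilon\le1$. Then there is $B$ with $\|B\|\le\varepsilon$ such that $A+B$ is $1$-separated with
$$c,\ 1/\gamma\le(2M/\varepsilon)^{C_0M},\tag{4.1}$$
where $C_0$ is an absolute constant.

**Proof.** Openness is Lemma 2. By Lemmas 4 and 5, it suffices to verify (P1)–(P3) for $d=1$ with $K$ of the size (4.1).

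Here $V_s$ is a seminorm on $\mathcal C$ and $e^{-(t-s)}\le w_B(t,s)\le1$. Put $\Lambda=M+1$ and $\delta=1/\lceil8\Lambda\rceil$. By (3.5), $v(s)\le e^{\Lambda(t-s)}v(t)$. Define
$$H(s,\theta)=\sup\{V_{s+\theta}(z_{s+\theta}):\ \dot z=Az_\tau+g,\ z_s=0,\ |g|\le1\},\qquad H(s)=H(s,\delta).$$
We prove three estimates, each valid when the times involved do not exceed $T$.

*A small forcing can be realized by a perturbation.* Let $0<\theta\le\delta|\varphi(0)|/\|\varphi\|$. Let $z$ solve $\dot z=Az_\tau+g$, $z_s=\varphi$, where $|g|\le\varepsilon|\varphi(0)|/2$. On $[s,s+\theta]$ we have $\|z_\tau\|\le2\|\varphi\|$ and $|\dot z|\le3\Lambda\|\varphi\|$, so $|z|\ge|\varphi(0)|/2$. Thus $z$ solves there a system $A+B$, $B\in\mathcal B$, whose only nonzero perturbation block is $B_0=gz^T/|z|^2$.

By (3.5), $V_{s+\theta}(z_{s+\theta})\le2V_s(\varphi)$ and $V_{s+\theta}(U(s+\theta,s)\varphi)\le V_s(\varphi)$. Subtracting the two solutions gives
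$$\varepsilon|\varphi(0)|\,H(s,\theta)\le6V_s(\varphi).\tag{4.2}$$

*A forcing can be renewed.* Let $\theta\le\delta$, let $g$ be a constant unit vector, and let $z_s=0$. On $[s,s+\theta]$ we have $|\dot z-g|\le\Lambda\delta e^{\Lambda\delta}<1/7$. Hence $|z|$ increases, and $\varphi=z_{s+\theta}$ satisfies $\|\varphi\|=|\varphi(0)|\ge6\theta/7$. Applying (4.2) at time $s+\theta$ gives
$$H(s+\theta)\le\frac7{\varepsilon\theta}H(s,\theta).\tag{4.3}$$
In particular, $H(s+\delta)\le\rho H(s)$ with $\rho=7/(\varepsilon\delta)$. Since $H(T-\delta)\ge6\delta/7$, we get $H(0)>0$. Then $v(0)>0$ by (4.2), and so $v>0$ on $[0,T]$.

*Every solution can be produced by a forcing.* Let $x$ solve a system $A+B$, $B\in\mathcal B$, with $\|x_s\|\le1$. Let $\chi$ be $0$ before $s$, $1$ after $s+1$, and linear in between. Then $z=\chi x$ has $z_s=0$ and $z_{s+2}=x_{s+2}$. On $[s,s+2]$ it satisfies $|\dot z-Az_\tau|\le2\Lambda e^{2\Lambda}$. Split this forcing into $2/\delta$ parts supported on intervals of length $\delta$. By (3.5) and (4.3),
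$$v(s)\le2\Lambda e^{2\Lambda}\sum_{j=0}^{2/\delta-1}H(s+j\delta)\le K_0H(s),\qquad K_0=2\Lambda e^{2\Lambda}\rho^{2/\delta}.\tag{4.4}$$

Now let $s\le T-3$. For a constant $\varphi$, (4.2) gives $H(s)\le6v(s)/\varepsilon$. Hence, for $s\le t\le s+1$,
$$v(t)\le e^\Lambda K_0H(s+1)\le6e^\Lambda K_0\rho^{1/\delta}v(s)/\varepsilon.$$
If $\varphi(0)\ne0$, take $\theta=\delta|\varphi(0)|/\|\varphi\|$ in (4.2)–(4.4) to get
$$v(s)\le2K_0H(s+\theta)\le\frac{84K_0\|\varphi\|}{\varepsilon^2\delta|\varphi(0)|^2}V_s(\varphi).$$
Thus, for some $K_1\ge1$ of the size (4.1),
$$v(t)\le K_1v(s)\quad(s\le t\le s+1),\qquad v(s)|\varphi(0)|^2\le K_1\|\varphi\|V_s(\varphi).\tag{4.5}$$
This proves (P1), and (P3) for a constant unit history.

For (P2), let $x$ solve $A+B$ with $\|x_s\|\le1$, and let $t\le T-3$. Put
$$S=\sup_{s\le\tau\le t}w_B(\tau,s)v(\tau)\|x_\tau\|.$$
By (4.5) and (3.5),
$$\big(w_B(\tau,s)v(\tau)|x(\tau)|\big)^2\le K_1Sv(s),\qquad s\le\tau\le t.$$
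The norm $\|x_\tau\|$ equals $|x(\tau')|$ for some $\tau'\in[\tau-1,\tau]$. Considering $\tau'<s$ and $\tau'\ge s$ separately gives
$$S\le\max\big\{K_1v(s),\ K_1(K_1Sv(s))^{1/2}\big\}.$$
Therefore $S\le K_1^3v(s)$, and (P1)–(P3) hold with $K=K_1^3$. □

**4.2. Any Number of Solutions.** The preceding proof subtracts two solutions, which has no analogue for frames. We use instead the fact that a large perturbation turns (2.2) into
$$\dot x=G(t)x(t-1)\tag{4.6}$$
when $h_m\equiv1$. The following statement is proved in the Appendix.

**Lemma 6.** For every compact set $\mathcal K\subset\mathcal C^d$ of independent frames there is an integer $k=k(\mathcal K)\ge2$ with the following property. For each $\Phi\in\mathcal K$, the frames reached from $\Phi$ in time $k$ by (4.6), with bounded measurable $G$, are dense in $\mathcal C^d$.

To return to small perturbations we use the two-constants theorem [17, §4.3] in a slit disk. It gives, for each $\rho\in(0,1/2]$, a number $q\ge1$ such that every entire function $E$ with $|E|\le1$ on $\{|z|\le2\}$ satisfies
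$$\max_{[0,\rho]}|E|\ge|E(1)|^q.\tag{4.7}$$

**Theorem 2.** Let $h_m\equiv1$, and let the other delays be arbitrary Borel functions with values in $[0,1]$. Then, for every $d$, the $d$-separated systems form an open and dense subset of $\mathcal A$. Hence the systems that are $d$-separated for all $d$ form a dense $G_\delta$ set.

**Proof.** We use induction on $d$, starting from Theorem 1. Let $d>1$ and let $A$ be $(d-1)$-separated. By Lemma 2, the setting of Section 3 applies for all small $\varepsilon$. It remains to verify (P1)–(P3). All constants below are independent of $T$, of the times, and of $B$.

*Step 1: elementary facts.* The function $V_t$ is a supremum of moduli of alternating $d$-linear forms, and $V_t\le v(t)\operatorname{vol}$. Thus $V_t(\Phi)/\operatorname{vol}\Phi$ depends only on the span of $\Phi$. On bounded sets, $V_t$ has Lipschitz constant $\lesssim v(t)$. Also $V_T=\operatorname{vol}$, and (3.5) gives
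$$v(s)\le e^{C(1+t-s)}v(t),\qquad s\le t.\tag{4.8}$$

Let $\mathcal K_0$ be the compact set of frames whose members have norm and Lipschitz constant at most $(M+1)e^{M+1}$. It contains $U_B(s+1,s)\Phi$ for every normalized $\Phi$. By (3.5),
$$\max_{\mathcal K_0}V_{s+1}\gtrsim v(s),\qquad\text{and also}\qquad\max_{\mathcal K_0}V_T\gtrsim1=v(T).\tag{4.9}$$

*Step 2: from large perturbations to small ones.* Let $|G|\le R$, where $R\ge1$. Suppose that (4.6) takes a frame $\Phi$ with members of norm at most $1$ at time $s$ to a frame $\Xi$ at time $t$. We claim that, for $0<\alpha\le1$,
$$V_t(\Xi)\ge\alpha v(t)\quad\Longrightarrow\quad V_s(\Phi)\ge\alpha^qe^{-C(1+t-s)}v(t),\tag{4.10}$$
where $q$ and $C$ depend on $R$ but not on $\alpha$.

Take a form $\omega$ from the family defining $V_t$ with $|\omega(\Xi)|\ge\alpha v(t)/2$. Put $B'=(0,\dots,0,G)-A$. After complexification, $E(z)=\omega(U_{zB'}(t,s)\Phi)$ is entire. It satisfies $E(1)=\omega(\Xi)$, and $|E(z)|\le e^{C'(1+t-s)}v(t)$ for $|z|\le2$. Apply (4.7), after normalization, with $\rho=\varepsilon/(M+R)$. For $z\in[0,\rho]$ we have $zB'\in\mathcal B$, so $V_s(\Phi)\ge w_{zB'}(t,s)|E(z)|$ by (3.5). This proves (4.10).

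*Step 3: two consequences.* Let $\mathcal K$ be a compact set of independent frames and $k=k(\mathcal K)$. By Lemma 6 and compactness, finitely many functions $G$ suffice to bring each frame of $\mathcal K$ within a prescribed distance of each frame of $\mathcal K_0$. Hence, by (4.10), for every $\alpha>0$ there is $\alpha'>0$ such that
$$\max_{\mathcal K_0}V_{s+k}\ge\alpha v(s+k)\quad\Longrightarrow\quad\min_{\mathcal K}V_s\ge\alpha'v(s+k).\tag{4.11}$$

Next, the equation $\lambda=e^{-\lambda}$ has infinitely many roots. So $\mathcal C$ has a subspace of finite dimension at least $d$ on which (4.6) with $G=I$ acts as a linear group. Let $\mathcal K_1$ be the compact set of normalized frames in this subspace. In time $t-s$ the group multiplies volumes by at least $e^{-C(1+t-s)}$. Thus (4.10) with $R=1$ gives constants $q,\kappa$, independent of $\alpha\in(0,1]$, such that
$$\min_{\mathcal K_1}V_t\ge\alpha v(t)\quad\Longrightarrow\quad v(s)\ge\alpha^qe^{-\kappa(1+t-s)}v(t)\ \text{ for all }s\le t.\tag{4.12}$$
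We fix this $\kappa$. Later constants may depend on it.

*Step 4: property (P1).* Let $k=k(\mathcal K_1)$, and let $s\le T-k$ be an integer. Choose an integer $j\in[s+k,T]$ that maximizes $e^{-\kappa j}v(j)$. The maximum is positive because $v(T)=1$. Put $S=\min(j+1,T)$. By maximality and (4.8), $v(S)\asymp v(j)$.

By (4.9), $\max_{\mathcal K_0}V_S\gtrsim v(S)$. Then (4.11) and (4.8) give
$$\min_{\mathcal K_1}V_{S-k}\gtrsim v(S)\gtrsim v(S-k).$$
In particular, $v(S-k)\asymp v(S)$. Applying (4.12) at $t=S-k$, we obtain
$$v(s)\gtrsim e^{-\kappa(j-s)}v(j)\ge e^{-\kappa k}v(s+k).$$
This also shows that $v(s)>0$. Together with (4.8) it proves (P1) for real times.

*Step 5: properties (P2) and (P3).* By (4.9) and (P1), the premise of (4.11) now holds with a fixed $\alpha$ whenever $T-s$ is large enough. Hence, for each compact set $\mathcal K$ of independent frames,
$$\min_{\mathcal K}V_s\gtrsim v(s)\quad\text{for }s\le T-k_0,\tag{4.13}$$
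where $k_0$ and the constant depend on $\mathcal K$. This contains (P3).

Let $\operatorname{vol}\Phi=1$ and $\Phi_\tau=U_B(\tau,s)\Phi$. Choose $\tau$ that maximizes
$$R(\tau)=w_B(\tau,s)v(\tau)\operatorname{vol}\Phi_\tau$$
among the times $s,s+1,\dots$ not exceeding $t$. If $\tau=s$, the maximum is $v(s)$.

Otherwise $R(\tau)\ge R(\tau-1)$, and (P1) gives $\operatorname{vol}\Phi_\tau\ge\alpha_0\operatorname{vol}\Phi_{\tau-1}>0$ with a fixed $\alpha_0>0$. The image of a normalized basis of the span of $\Phi_{\tau-1}$ therefore lies in the fixed compact set $\{\Xi\in\mathcal K_0:\operatorname{vol}\Xi\ge\alpha_0\}$. By (4.13) and (3.5),
$$R(\tau)\lesssim w_B(\tau,s)V_\tau(\Phi_\tau)\le V_s(\Phi)\le v(s).$$
Finally, $R(t)\lesssim R(s+\lfloor t-s\rfloor)$ by (P1). This proves (P2). Lemmas 4 and 5 complete the induction, and Baire's theorem gives the last assertion. □

Any $B\in\mathcal B$ can be approximated by smooth elements of $\mathcal B$ in the integral norm of Lemma 2. Hence the openness and density assertions of both theorems also hold in the space of bounded continuous coefficients.

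## 5. Scalar Auxiliary Equations

Throughout this section $A$ is $1$-separated, which by Theorem 1 is an open and dense condition. Write $u=u^1$, $\Psi=\Psi^1$ and $y(t)=\|u_t\|$, and define
$$p(t)=\ln\frac{y(t+1)}{y(t)},\qquad Y(t)=\exp\int_t^{t+1}\ln y(\tau)\,d\tau.$$
The function $p$ is bounded and continuous, $\dot Y=pY$, and $1/c\le Y/y\le e^{\|A\|}$. Definition 1 gives $r_1\le\|U\|\le2cr_1$. Hence, with $c_1=2c^2e^{\|A\|}$,
$$c_1^{-1}\exp\int_s^tp\ \le\ \|U(t,s)\|\ \le\ c_1\exp\int_s^tp.\tag{5.1}$$

**Theorem 3.** Assume that $A$ is $1$-separated and that
$$|f(t,\varphi)|\le L\big(t,|\varphi(0)|,|\varphi(-h_1(t))|,\dots,|\varphi(-h_m(t))|\big).$$
Let $L$ be continuous, and nondecreasing and locally Lipschitz in its last $m+1$ variables. Let $X$ solve
$$\dot X=p(t)X+c_1\big(L(t,X(t),X(t-h_1(t)),\dots,X(t-h_m(t)))+|F(t)|\big)$$
with $X=c_1\|\varphi\|$ on $[t_0-1,t_0]$. Then every solution of (2.1) satisfies $|x(t)|\le X(t)$ as long as both exist.

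**Proof.** By (2.3) and (5.1), $|x|$ satisfies the integral form of this equation as an inequality. On any compact interval, monotonicity and the Lipschitz condition show that $\Delta(t)=\max_{\tau\le t}(|x(\tau)|-X(\tau))^+$ satisfies $\Delta(t)\le C\int_{t_0}^t\Delta$. Thus $\Delta=0$. □

For lower bounds, apply Lemma 1 to $\ell=\Psi_j$ on each interval $[j-1,j]$. It gives a row vector $\psi$ such that every solution of $\dot z=Az_t+g$ satisfies
$$\frac d{dt}\Psi_t(z_t)=\psi(t)g(t),\qquad|\psi(t)|\le c/y(t).\tag{5.2}$$

**Lemma 7.** Let $\dot z=Az_t+g$ with $|g(t)|\le l\|z_t\|$, where $l\le l_0:=\gamma/(12c^2)$. Put $a(t)=\Psi_t(z_t)$ and $b(t)=\|\Pi_tz_t\|/y(t)$. If $a(t_0)>0$ and $b(t_0)\le a(t_0)$, then for $t\ge t_0$
$$|\dot a|\le3c^2la,\qquad ay/c\le\|z_t\|\le3c\,ay.$$

**Proof.** We have $\|z_t\|\le(|a|+b)y$. As long as $b\le2ca$, (5.2) gives $|\dot a|\le3c^2la\le\gamma a/4$. Then $a(\tau)\le e^{\gamma(t-\tau)/4}a(t)$ for $\tau\le t$, and (2.3) yields
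$$b(t)\le ce^{-\gamma(t-t_0)}a(t_0)+\frac\gamma4\int_{t_0}^te^{-\gamma(t-\tau)}a(\tau)\,d\tau\le\Big(c+\frac13\Big)a(t).$$
So $b<2ca$ persists, and the assertions follow. □

**Theorem 4.** Assume that $A$ is $1$-separated, $F=0$, $f(t,0)=0$, and $f(t,\cdot)$ has Lipschitz constant $l\le l_0$ for all $t$. For every $t_0$ there is a scalar equation
$$\dot\xi=p(t)\xi+g(t,\xi),\qquad g(t,0)=0,\tag{5.3}$$
where $g(t,\cdot)$ has Lipschitz constant $3c^2l$, with the following property. Let $\xi(t,r)$ be its solution with $\xi(t_0,r)=r$, and put $N(t,r)=\max_\pm|\xi(t,\pm r)|$. Then
$$C^{-1}N(t,r/C)\le\sup_{\|\varphi\|\le r}\|x_t(\varphi)\|\le CN(t,Cr)\quad\text{for all }t\ge t_0,\ r>0,\tag{5.4}$$
where $C$ depends only on $c$ and $\|A\|$. For this $t_0$, the trivial solution of (2.1) is stable, or asymptotically stable, if and only if that of (5.3) is.

**Proof.** For real $r$, let $x^r$ solve (2.1) with history $ru_{t_0}/Y(t_0)$, and set $\xi(t,r)=Y(t)\Psi_t(x^r_t)$. Lemma 7 applies to $x^r-x^{r'}$ for $r>r'$. It shows that $r\mapsto\xi(t,r)$ is an increasing bi-Lipschitz bijection of $\mathbb R$. We may therefore define
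$$g(t,\xi(t,r))=Y(t)\psi(t)f(t,x^r_t).$$
Equation (5.3) follows from (5.2), and the Lipschitz bound follows from Lemma 7.

Since $|\xi(t,r)|\le ce^{\|A\|}\|x^r_t\|$ and $\|x^r_{t_0}\|\le c|r|$, we obtain the lower bound in (5.4). These inequalities also pass both stability properties from (2.1) to (5.3).

Now let $\|\varphi\|\le r$, $x=x(\varphi)$ and $R=3ce^{\|A\|}r$. Since $\|\Pi_{t_0}\|\le c$, Lemma 7 applies to $x^R$, to $x^R-x$, and to $x-x^{-R}$. The last application gives $Y(t)\Psi_t(x_t)\ge\xi(t,-R)$. The first two then give
$$\|x_t\|\le\|x^R_t\|+\|x^R_t-x_t\|\le3c^2\big(2\xi(t,R)-\xi(t,-R)\big)\le9c^2N(t,R).$$
This proves the upper bound and the converse implications. □

For the stability equivalence it is enough that $f(t,\cdot)$ have Lipschitz constant $l_0/2$ on a fixed ball about zero. Indeed, one can compose $f$ with the radial retraction onto that ball, which is $2$-Lipschitz. This covers all polynomial nonlinearities with bounded coefficients and no constant or linear terms.

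**Corollary 1.** Assume that $A$ is $1$-separated, $F=0$, and $|f(t,\varphi)|=o(\|\varphi\|)$ as $\varphi\to0$, uniformly in $t$. Let $\lambda=\limsup_{t\to\infty}t^{-1}\int_0^tp$, which is the top Lyapunov exponent of (2.2). The trivial solution of (2.1) is asymptotically stable if $\lambda<0$, and unstable if $\lambda>0$.

**Proof.** Fix a small $l$ and a ball on which $|f|\le l\|\varphi\|$. While a solution stays in this ball, (2.3), (5.1) and Gronwall's inequality give $\|x_t\|\le c_1\|\varphi\|\exp\int_{t_0}^t(p+c_1l)$. If $\varphi$ is a positive multiple of $u_{t_0}$, Lemma 7 gives $\|x_t\|\gtrsim\|\varphi\|\exp\int_{t_0}^t(p-3c^2l)$. The two assertions follow. □

We turn to the radius of the ball of admissible histories. The next statement includes the critical case $\lambda=0$.

**Theorem 5.** Assume that $A$ is $1$-separated, $F=0$ and $q>1$. Let $R(t_0)$ be the supremum of all $r\ge0$ such that, for every $f$ with $|f(t,\varphi)|\le\|\varphi\|^q$, all solutions of (2.1) with $\|\varphi\|\le r$ are bounded on $[t_0,\infty)$. Then
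$$R(t_0)\asymp\mathcal I(t_0)^{-1/(q-1)},\qquad\mathcal I(t_0)=\int_{t_0}^\infty\exp\Big((q-1)\int_{t_0}^tp\Big)dt,$$
with constants depending only on $c$, $\|A\|$ and $q$. In particular, $R(t_0)=0$ exactly when the integral diverges.

**Proof.** Put $P(t)=\int_{t_0}^tp$ and $S(t)=c_1\|\varphi\|+c_1\int_{t_0}^te^{-P(\tau)}\|x_\tau\|^qd\tau$. By (2.3) and (5.1), $\|x_t\|\le e^{P}S$, so $\dot S\le c_1e^{(q-1)P}S^q$. Thus $S$ is bounded if $(q-1)c_1^q\|\varphi\|^{q-1}\mathcal I(t_0)<1$. Since $p$ is bounded, convergence of the integral also implies $e^{P}\to0$. This proves the lower bound, and shows that these solutions tend to zero.

For the upper bound take $f(t,\varphi)=\|\varphi\|^q\psi(t)^T/|\psi(t)|$, with $f=0$ where $\psi=0$. Take the history $ru_{t_0}/y(t_0)$. By (5.2), $a=\Psi_t(x_t)$ satisfies
$$\dot a\ge c^{-q}|\psi|y^qa^q,\qquad a(t_0)=r/y(t_0).$$
Applying (5.2) to $\chi u$, with the cutoff $\chi$ from the proof of Theorem 1, gives $1\le(1+2\|A\|)\int_s^{s+2}|\psi|y$ for every $s$. The values of $y$ on an interval of length $2$ are comparable. Hence
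$$\int_{t_0}^\infty|\psi|y^q\gtrsim\int_{t_0}^\infty y^{q-1}\asymp y(t_0)^{q-1}\mathcal I(t_0).$$
Therefore the solution blows up in finite time once $r^{q-1}\mathcal I(t_0)$ exceeds a constant. □

## 6. Examples

**The running condition number.** For $A_0=\operatorname{diag}(-1,-10)$, no delays, and $|f|\le|x|^2$, equation (1.1) reads $\dot X=-X+e^{9t}X^2$. All its positive solutions blow up. The linear part is $1$-separated with $p=-1$, so the equation of Theorem 3 is $\dot X=-X+c_1X^2$, whose trivial solution is asymptotically stable.

More generally, a $1$-separated ordinary system with $n\ge2$ has a nonzero solution exponentially smaller than $u$. Thus $c(t)$ in (1.1) grows exponentially on the same open and dense set on which Theorem 3 replaces it by a constant.

**The size of $c$.** Let $M\ge8$ be an integer, and consider
$$\dot x=-Mx(t-h_1(t)),\qquad h_1(t)=t-\lfloor Mt\rfloor/M.$$
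Perturb the coefficients by at most $\varepsilon\le1$. On $[k/M,(k+1)/M]$ every solution satisfies $|x|\le e^2|x(k/M)|$. The unperturbed term cancels $x(k/M)$ over this interval, so
$$|x((k+1)/M)|\le(e^2\varepsilon/M)|x(k/M)|.$$
Consequently $\|x_2\|\le e^2(e^2\varepsilon/M)^M\|x_1\|$, whereas $\|U_B(2,1)\|\ge1$. Any $1$-separated perturbation therefore has $2c\ge e^{-2}(M/(e^2\varepsilon))^M$. The bound on $c$ in (4.1) is thus optimal apart from the value of $C_0$.

**The hypothesis of Theorem 2.** With the same delay, $U(1,0)$ has rank at most one for all scalar coefficients, so no system is $2$-separated. Theorem 2 therefore needs some assumption on the delays.

## 7. Conclusion

For any prescribed bounded delays, a generic linear system with bounded variable coefficients is governed by one of its solutions. If the largest delay is constant and positive, it has arbitrarily many successively dominant solutions. For these linear parts and small Lipschitz nonlinearities, the reduction to a scalar equation gives necessary and sufficient conditions for stability, together with bilateral bounds on solution norms.

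The results do not decide whether a given system is separated. The separating perturbation need not preserve constancy or periodicity of the coefficients, and Theorem 2 gives no explicit constants. It remains to find the optimal gap $\gamma$ in Theorem 1, and to describe the variable delays for which Theorem 2 holds.

## Appendix

**Proof of Lemma 6.** Regard a frame as an $n\times d$ matrix function. Call it *rich* if its columns are linearly independent on every subinterval.

We first show that, for $G=I$ and all large integers $k$, the state at time $k$ is rich for every initial frame in $\mathcal K$. Suppose not. Then, for arbitrarily large $k$, some combination of the columns with a unit coefficient vector vanishes on a subinterval of $(k-1,k)$. Since $\dot x(t)=x(t-1)$, it vanishes at $t_k,t_k+1,\dots,t_k+k-1$ for some $t_k\in(0,1)$.

By compactness we obtain a solution with nonzero history that vanishes at $t_*+j$ for some $t_*\in[0,1]$ and all integers $j\ge0$. On $[t_*+j,t_*+j+1]$ we have $x^{(i)}(t)=x(t-i)$ for $i\le j$. Taylor's formula gives
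$$0=x(t_*+j+1)=\int_0^1\frac{(1-\tau)^{j-1}}{(j-1)!}\,x(t_*+\tau)\,d\tau,\qquad j\ge1.$$
Thus $x=0$ on $[t_*,t_*+1]$, and hence on $[t_*,\infty)$. The identity $x(t-1)=\dot x(t)$ then makes the history zero, a contradiction.

It remains to approximate any target $\Xi$ in two units of time from a rich frame $\Phi$. On each interval $J\subset[0,1]$ the matrix $\int_J\Phi(\tau-1)^T\Phi(\tau-1)\,d\tau$ is invertible. Hence $\int_JG(\tau)\Phi(\tau-1)\,d\tau$ can be made any $n\times d$ matrix. We can therefore prescribe the values of the solution frame at any finite set of points of $(0,1]$.

Divide $[0,1]$ into $N$ equal cells, and choose distinct points $t_{i1},\dots,t_{id}$ inside the $i$-th cell. Make the first row of the frame equal to the $j$-th coordinate row at $t_{ij}$, and make its value at $1$ equal to $\Xi(-1)$.

Let $\xi_{ij}$ be the increment of the $j$-th column of $\Xi(\cdot-1)$ over the $i$-th cell. On $[1,2]$ let $G$ consist of narrow rectangular pulses at the times $1+t_{ij}$, with integrals $\xi_{ij}e_1^T$. As the widths tend to zero, each pulse adds $\xi_{ij}$ to the $j$-th column and leaves the other columns unchanged. The state at time $2$ is thus arbitrarily close to $\Xi$ when $N$ is large and the pulses are narrow. □
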